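# When absolute continuity forces a common prior: Bayesian learning of mixed equilibria

Claude

*Autonomous unpublished manuscript*

**Summary.** Nyarko (1998) showed that Bayesian learning leads to equilibrium without a common prior, under an absolute continuity condition on types and play. We show that absolute continuity of the priors over payoffs cannot take its place. Consider myopic players who privately know an additive bonus for each of their actions. Priors are independent across players, with densities bounded above and away from zero. Each player takes her prior to be common and follows Jordan's learning process toward the same completely mixed equilibrium. Then Nyarko's condition, and even his conclusion, holds only if the priors are identical. The expected disagreement after infinitely many periods is at least the Wasserstein distance between the priors, up to a term quadratic in the size of the bonuses. With two actions per player this bound is sharp, and distinct analytic priors give convergence with probability zero. An example shows that convergence can fail at every discount factor.

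**JEL Classification Numbers:** C72, C73, D82, D83.

## 1 Introduction

### 1.1 Discussion of main ideas

Jordan (1991, 1995) studied players who know their own payoffs, share a prior over everyone's payoffs, and play a Bayesian equilibrium of the repeated game. Their beliefs converge to the Nash equilibria of the true game. Nyarko (1998) replaced the common prior by a condition which he calls (GGH). It requires the true joint distribution of a player's type and the path of play to be absolutely continuous with respect to her belief.

Since play is endogenous, one would prefer a condition on the priors over payoffs alone. There is a natural test of this possibility. Give each player her own prior, let her suppose that the others share it, and let her follow Jordan's process for that prior. We call the resulting belief a *theory*. The priors will be mutually absolutely continuous, and no player will ever see a finite history that she thought impossible. Do the differences wash out?

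We answer this for myopic players with private additive bonuses, whose theories track a completely mixed equilibrium. The numbers of players and actions are arbitrary.

1. **Rigidity** (Theorem 3.2). Beliefs converge almost surely to equilibrium only if all the theories are identical. In fact, if just one player holds a theory, then (GGH) forces all the others to play exactly the equilibrium she has in mind.
2. **A lower bound** (Theorem 3.3). To first order in the size of the bonuses, learning removes none of the initial disagreement. With two actions per player, it preserves the disagreement to first order.
3. **Probability zero** (Theorem 3.4). An arbitrarily small exponential tilt of one player's prior takes the probability of convergence from one to zero. With two actions and analytic densities, every difference in priors has this effect.

In a mixed equilibrium of Jordan's process, a player's actions spell out her payoffs in a code that depends on the prior. An opponent with another prior uses the wrong code. Later observations refine her reading but never correct it.

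### 1.2 Example (*coin-tossing with two priors*)

Myopic players A and B choose $a,b\in\{-1,1\}$. Their payoffs are
$$u_A=ab+\theta a,\qquad u_B=-ab ,$$
and only A knows $\theta\in[-\frac12,\frac12]$. In the unique Nash equilibrium of the stage game, A randomizes evenly and B's mean action is $-\theta$.

Suppose first that there is a common prior, with continuous and strictly increasing distribution function $F$. At each date B sets her mean action to minus the posterior median of $\theta$. Player A chooses $1$ exactly when $\theta$ exceeds that median. His actions are therefore the binary digits of $F(\theta)$. To B they are fair coin tosses, as in Nyarko's example, so she is willing to randomize. Her mean action tends to $-\theta$.

Now let A use the true prior $F$ while B uses $G$. Player B reads the digits of $F(\theta)$ as those of $G(\theta)$, and her mean action tends to $-\theta'$, where
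$$\theta'=G^{-1}(F(\theta)). \tag{1.1}$$
If $G$ is uniform and $F$ has density $1-2\varepsilon\theta$, with $0<\varepsilon<1$, then $\theta'=\theta+\varepsilon(\frac14-\theta^2)$. Convergence to equilibrium has probability zero. Moreover $E|\theta'-\theta|$ is exactly the Wasserstein distance between $F$ and $G$. □

When all players have private information, each player's code depends on her reading of the others, and errors feed back. The work below is to show that they cannot cancel.

## 2 The model

### 2.1 Some terminology

The finite set of players is $I$. Player $i$ has actions $S_i=\{0,\dots,m_i\}$, with $m_i\ge1$. Put $S=\prod_iS_i$ and $M=\sum_im_i$. Let $\Sigma$ be the set of mixed action profiles. Actions are publicly observed. We write $h$ for a finite history, $z\in S^\infty$ for a path, and $z^n$ for its first $n$ terms.

The norm $\|\cdot\|$ is the $\ell^1$ norm. The Wasserstein distance $\mathcal W(F,G)$ is the least value of $E\|X-Y\|$ over pairs with $X\sim F$ and $Y\sim G$. The *oscillation* of a function on a set is its supremum minus its infimum.

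### 2.2 The type space and payoffs

A type of player $i$ is a vector $\theta_i\in\mathbb R^{S_i}$ with $\theta_i(0)=0$ and $|\theta_i(a)|\le\kappa$ for all $a$. Call this set $\Theta_i$, and identify $\Theta=\prod_i\Theta_i$ with $[-\kappa,\kappa]^M$. Types are drawn once. The stage payoff is
$$u_i(\theta_i,s)=v_i(s)+\theta_i(s_i),$$
where the game $v$ is known. Except in Proposition 4.2, each player maximizes her current expected payoff.

For $\sigma\in\Sigma$ put $\psi_i(\sigma)(a)=v_i(0,\sigma_{-i})-v_i(a,\sigma_{-i})$. The best responses of $\theta_i$ to $\sigma$ are the actions that maximize $\theta_i-\psi_i(\sigma)$. Hence
$$\text{a completely mixed }\sigma\text{ is a Nash equilibrium for }\theta\iff\psi(\sigma)=\theta. \tag{2.1}$$
We assume throughout:

**(M)** There are $\eta>0$ and an $L$-Lipschitz map $\varphi:\Theta\to\Sigma$ such that $\psi(\varphi(\theta))=\theta$ and $\varphi_i(\theta)(a)\ge\eta$ for all $\theta,i,a$.

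By the inverse function theorem, (M) holds for all small $\kappa$, with fixed $\eta$ and $L$, whenever $v$ has a regular completely mixed equilibrium. For matching pennies with payoffs $0$ and $1$, it holds for every $\kappa<1$.

With two players, $\psi_1$ is an affine function of $\sigma_2$ and $\psi_2$ is an affine function of $\sigma_1$. By (M) both ranges have interior points. So $m_1=m_2$, and
$$\text{both affine maps are injective, and }\varphi_i(\theta)\text{ depends only on }\theta_{-i}. \tag{2.2}$$

### 2.3 Theories

A *prior* is a product measure $F=\prod_iF_i$ on $\Theta$ with densities satisfying $\sup f_i\le\Lambda\inf f_i$, for some finite $\Lambda$.

Given forecasts $\sigma(h)\in\varphi(\Theta)$ for all $h$, put $x(h)=\psi(\sigma(h))$, so that $\sigma(h)=\varphi(x(h))$. Define *cells* $C(h)=\prod_iC_i(h)$ by $C_i(\emptyset)=\Theta_i$ and
$$C_i(hs)=\{\theta_i\in C_i(h): s_i\text{ maximizes }\theta_i-x_i(h)\}.$$
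The pair $(F,\sigma)$ is a *theory* if, for all $h,s,i$,
$$F_i(C_i(hs))=\sigma_i(h)(s_i)\,F_i(C_i(h)). \tag{2.3}$$
Thus the forecasts are correct when types are drawn from $F$ and everyone best responds to them. This is Jordan's process.

The requirement $\sigma(h)\in\varphi(\Theta)$ makes all theories track the same equilibrium. In matching pennies it is automatic. There one player's aggregate response is nondecreasing and the other's is nonincreasing, so each prior has only one Jordan process, namely the one supplied by the next lemma.

**Lemma 2.1.** Every prior belongs to some theory. In any theory $x(h)\in C(h)$, and along every path $z$ the cells $C(z^n)$ shrink to a point $d(z)$, uniformly in $z$.

Call $\theta$ *untied* if every $\theta_i-x_i(h)$ has a unique maximizer. Almost every $\theta$ is untied. For such $\theta$ there is exactly one path with $d(z)=\theta$. It is the path $c(\theta)$ that the theory predicts.

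### 2.4 The beliefs of players

Player $i$ *holds* the theory $(F^i,\sigma^i)$ if she best responds to $\sigma^i(h)$ at every $h$, and her ex ante belief $\mu_i$ is that types are drawn from $F^i$ and that everyone does the same. Superscripts identify theories, so $d^i_k(z)$ is $i$'s eventual estimate of $k$'s type.

Let $\mu^*$ be the true distribution of types and play. When all players hold theories, we draw types from $\prod_iF^i_i$, so that each is right about the distribution of her own type. Statements about null sets are unchanged under any equivalent distribution of types.

Following Nyarko, let $GD_i$ be the event that every weak limit point of $i$'s belief about the future, given the public past, is the outcome of a Nash equilibrium of the true repeated game. Put $GD=\bigcap_iGD_i$. His condition is
$$\text{(GGH)}\qquad \operatorname{Marg}_{\Theta_i\times S^\infty}\mu^*\ll\operatorname{Marg}_{\Theta_i\times S^\infty}\mu_i\quad\text{for all }i .$$

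**Theorem (Nyarko 1998, Theorem 3.1).** Suppose that under each $\mu_i$ the players' type–strategy pairs are independent and player $i$ optimizes. Then (GGH) implies $\mu^*(GD)=1$.

Theories satisfy the first two hypotheses.

## 3 Failure of convergence to Nash equilibria

We first identify the limits.

**Proposition 3.1.**

(a) If player $i$ holds a theory, then on every path her belief about the future converges weakly to independent repetition of $\varphi(d^i(z))$. Hence $GD_i=\{d^i(z)=\theta\}$.

(b) If all players hold theories, then $\mu^*$-almost surely $d^i_i(z)=\theta_i$ for all $i$, and the empirical distribution of play converges to $\prod_i\varphi_i(d^i(z))$.

(c) If, in addition, there are two players, then almost surely each one's forecast of her opponent converges to the opponent's part of $\varphi(\theta)$. Up to a null set, the limiting empirical distribution is a Nash equilibrium for $\theta$ exactly on $GD$.

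So with two players the conjectures always approach the true equilibrium, but off $GD$ at least one of them is permanently wrong.

**Theorem 3.2.**

(a) Let player 1 hold a theory $(F,\sigma)$. Let every other player $j$ best respond to arbitrary forecasts $\beta^j(h)\in\Sigma$ that do not depend on her type. Let the true distribution of types be equivalent to Lebesgue measure on $\Theta$. If $\mu^*(GD_1)=1$, then
$$\psi_j(\beta^j(h))=x_j(h)\quad\text{for every }j\ne1\text{ and every }h.$$
Thus every type has the best responses that player 1's theory assigns to it. With two players, $\beta^2_1(h)=\sigma_1(h)$ at every history.

(b) If all players hold theories, the following are equivalent: (GGH) holds; $\mu^*(GD)=1$; all the theories, including their priors, are identical.

The next result measures the failure. Put $\Delta=\max_{i,j}\sup_z\|d^i(z)-d^j(z)\|$, and note that $\Delta\le2M\kappa$. From now on $K$ denotes a constant that depends only on the numbers of players and actions and on $\eta,L,\Lambda$. It may change from line to line.

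**Theorem 3.3.** If all players hold theories, then for all $i,j$,
$$E_{\mu^*}\|d^i(z)-d^j(z)\|\ \ge\ \mathcal W(F^i,F^j)-K\kappa\Delta . \tag{3.1}$$
In particular the left side is at least $\mathcal W(F^i,F^j)-K\kappa^2$, and $\Delta\ge\mathcal W(F^i,F^j)/(1+K\kappa)$. If every player has two actions, the left side is also at most $\mathcal W(F^i,F^j)+K\kappa\Delta$.

The limiting posteriors are point masses, so (3.1) compares the final Wasserstein distance between two players' opinions with the initial one. If the priors are rescaled copies of fixed distinct distributions, the ratio of the two is at least $1-O(\kappa)$. Since $\psi$ is Lipschitz, one of the two limiting beliefs is correspondingly far from $\varphi(\theta)$.

These theorems leave room for convergence with positive probability. The next one removes it.

**Theorem 3.4.** Let all players hold theories. Fix two players $i,j$, and let $\rho=\log(dF^j/dF^i)$.

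(a) Suppose that at almost every $\theta$ the function $\rho$ is differentiable and
$$\sum_{a\in A}\frac{\partial\rho}{\partial\theta_k(a)}\ne0\quad\text{for every }k\in I\text{ and every nonempty }A\subseteq S_k\setminus\{0\}. \tag{3.2}$$
Then $\mu^*(GD_i\cap GD_j)=0$.

(b) Suppose every player has two actions and $\rho$ is $C^\infty$. Then $\nabla\rho(\theta)=0$ almost surely on $GD_i\cap GD_j$. In particular, if $F^i\ne F^j$ and both have real-analytic densities, then $\mu^*(GD_i\cap GD_j)=0$.

Condition (3.2) holds when $dF^j/dF^i$ is proportional to $\exp(\varepsilon\sum_{k,a}\theta_k(a))$, for any $\varepsilon\ne0$. In part (b) it suffices that $i$ and $j$ disagree about a single player.

## 4 Comparison with Nyarko (1998)

Nothing above contradicts Nyarko's theorem. If equivalent priors differ but are commonly known, and an equilibrium of that game is played, then all players agree on the map from types to play and (GGH) holds. In our setting a mistake about the others' priors changes that map, and Theorem 3.2 shows that (GGH) tolerates no such change.

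Nyarko expects that little can be said about limiting behavior without (GGH). This remains so for players who hold theories with equivalent priors: long-run play need bear almost no relation to the true payoffs.

**Proposition 4.1.** Let there be two players. Fix the true marginals $F^1_1,F^2_2$, a point $\hat\theta\in\Theta$ and $\varepsilon>0$. There are $F^1_2,F^2_1$ with smooth positive densities such that, for any theories with these priors, the limiting action frequencies are within $\varepsilon$ of $\varphi(\hat\theta)$ with probability at least $1-\varepsilon$.

Nyarko also allows positive discount factors. Patience does not restore convergence.

**Proposition 4.2.** In the game of Section 1.2, let both players have discount factor $\delta\in(0,1)$. To every continuous, strictly increasing distribution function one can assign a Bayesian equilibrium with the following property. If A follows the equilibrium for the true prior $F$ and B follows the one for $G$, then almost surely B's mean action tends to $-\theta'$, with $\theta'$ as in (1.1), and $GD_B$ fails whenever $F(\theta)\ne G(\theta)$.

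## 5 Some related literature

Jordan (1993), Foster and Young (2001) and Nachbar (1997, 2001) give obstacles to predicting an opponent's actual strategy, which is the kind of learning studied by Kalai and Lehrer (1993). Norman (2022) gives positive results in response to Nachbar's. Those obstacles concern actual strategies and do not affect the convergence of beliefs that Jordan and Nyarko establish. Indeed Nyarko argues that (GGH) escapes Nachbar's critique. Our results concern this weaker conclusion.

Miller and Sanchirico (1999) examine the strength of absolute continuity for general measures on paths. In Nyarko (1991) learning fails because the truth lies outside the support of the prior. Acemoglu, Chernozhukov and Yildiz (2016) obtain lasting disagreement from uncertainty about exogenous likelihoods.

The closest work in spirit is Frick, Iijima and Ishii (2020), where a small misperception of the distribution of preferences ruins social learning about a common state. Here values are private and the likelihoods come from a strategic fixed point. We know of no earlier version of Theorems 3.2–3.4.

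Several tools are borrowed. Lemma A.1(ii) is a pathwise relative of Jordan's (1992) exponential convergence theorem. The existence argument in Lemma 2.1 is standard in semi-discrete transport (Aurenhammer, Hoffmann and Aronov 1998). The median code of Section 1.2 is the noiseless case of Horstein's (1963) scheme. The equilibrium in Proposition 4.2 adapts the quantile construction used by De Meyer (2010).

## 6 Conclusion

Condition (GGH) cannot be replaced by mutual absolute continuity of priors over payoffs, even when the densities are analytic and arbitrarily close. Among myopic players who hold theories of a completely mixed equilibrium, it forces a common prior. We have not determined whether Theorem 3.4(b) holds with more than two actions, or whether Theorems 3.2–3.4 extend to patient players.

## Appendix

Let $D(h)$ be the diameter of $C(h)$. Each $C_i(h)$ is a polytope defined by inequalities $\theta_i(a)-\theta_i(b)\le c_{ab}$, one for each ordered pair of actions.

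**Lemma A.1.** There is $\lambda<1$, depending on the same data as $K$, such that in every theory:

(i) $x(h)\in C(h)$.

(ii) $D(hh')\le K\lambda^nD(h)$ whenever $h'$ has length $n$.

(iii) Let $y\in\mathbb R^M$ and $e=\|y-x(h)\|$. Consider the $\theta\in C(h)$ for which, for some $i$, a maximizer of $\theta_i-x_i(h)$ fails to maximize $\theta_i-y_i$. They fill at least the fraction
$$\frac{\eta}{\Lambda}\min\Big\{1,\frac{e}{2MD(h)}\Big\}^M$$
of the volume of $C(h)$.

*Proof.* Write $x=x(h)$.

(i) Each action $a$ is chosen by some $\theta_i\in C_i(h)$. For this type and every $b$,
$$x_i(a)-x_i(b)\le\theta_i(a)-\theta_i(b)\le c_{ab}.$$
So $x_i\in C_i(h)$.

(ii) For $a\ne b$ let $\ell(\theta_i)=\theta_i(a)-\theta_i(b)$, and let $w_{ab}$ be its oscillation on $C_i(h)$. Write $\ell(x_i)=\min\ell+rw_{ab}$.

The types choosing $b$ satisfy $\ell\le\ell(x_i)$ and have relative volume at least $\eta/\Lambda$. Shrinking $C_i(h)$ by the factor $1-r$ toward a maximizer of $\ell$ gives a subset on which $\ell\ge\ell(x_i)$. Hence
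$$\eta/\Lambda\le1-(1-r)^{m_i}\le Mr.$$
Types choosing $a$ satisfy $\ell\ge\ell(x_i)$. So playing $a$ multiplies every $w_{ab}$ by at most $1-\eta/(\Lambda M)$.

In $n$ periods player $i$ uses some action $a$ at least $n/(M+1)$ times. Widths never increase, and $w_{bb'}\le w_{ab}+w_{ab'}$. Finally, the diameter lies between the largest width of any player and $M$ times that width. This gives (ii).

(iii) Assume $e>0$. For some $i,a,b$ we have
$$e':=(y_i-x_i)(a)-(y_i-x_i)(b)\ge e/M.$$
The set of types in $C_i(h)$ for which $a$ maximizes $\theta_i-x_i$ is convex, contains $x_i$, and has relative volume at least $\eta/\Lambda$. Shrink it toward $x_i$ by the factor $\min\{1,e/(2MD(h))\}$. On the resulting subset,
$$(\theta_i-x_i)(a)-(\theta_i-x_i)(b)\le e'/2.$$
So $b$ is strictly better than $a$ against $y_i$. □

**Proof of Lemma 2.1.** After Lemma A.1, only existence remains. Suppose $C(h)$ has been constructed and has positive volume. For $y\in C(h)$, let $\Gamma_i(y)$ be the set of minimizers, subject to $x_i(0)=0$, of
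$$x_i\mapsto E_{F_i}\Big[\max_a\big(\theta_i(a)-x_i(a)\big)\,\Big|\,C_i(h)\Big]+\sum_a\varphi_i(y)(a)\,x_i(a).$$
This function is convex. It is coercive because $\varphi_i\ge\eta$, and differentiable because ties are null. Its minimizers are exactly the $x_i$ against which each $a$ is chosen with conditional probability $\varphi_i(y)(a)$. They lie in $C_i(h)$, by the argument for Lemma A.1(i).

Thus $\prod_i\Gamma_i$ maps $C(h)$ into itself, with nonempty convex values and closed graph. Take a Kakutani fixed point $x(h)$ and put $\sigma(h)=\varphi(x(h))$. Then (2.3) holds and the new cells have positive volume. □

**Proof of Proposition 3.1.** (a) For every $h$ extending $z^n$ we have $x^i(h)\in C^i(z^n)$. So $\sigma^i(h)$ is within $LD^i(z^n)$ of $\varphi(d^i(z))$, which gives the weak limit. By (2.1), this limit is an equilibrium outcome for $\theta$ exactly when $d^i(z)=\theta$.

(b) Player $i$ acts according to her own theory, so $\theta_i\in C^i_i(z^n)$ for every $n$. Up to a null set, the history $h$ occurs exactly when $\theta\in\prod_iC^i_i(h)$. By (2.3),
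$$\mu^*(s\mid h)=\prod_i\sigma^i_i(h)(s_i). \tag{A.1}$$
Now apply the strong law for bounded martingale differences.

(c) By (2.2), $\varphi_2(d^1(z))$ depends only on $d^1_1(z)=\theta_1$, so it equals $\varphi_2(\theta)$. The same holds with the players reversed. The image under $\psi$ of the limiting frequencies is $(d^2_1(z),d^1_2(z))$. By (2.1) they form an equilibrium exactly when this pair is $\theta$. □

**Proof of Theorem 3.2.** (a) By Proposition 3.1(a), $d(z)=\theta$ almost surely. Hence $z=c(\theta)$ almost surely.

Fix $h$. Put $y_1=x_1(h)$, and $y_j=\psi_j(\beta^j(h))$ for $j\ne1$. For almost every $\theta\in C(h)$, play passes through $h$, and each player $k$ then takes the unique maximizer of $\theta_k-x_k(h)$. Since she best responds to her own forecast, this action also maximizes $\theta_k-y_k$. Lemma A.1(iii) gives $y=x(h)$. For two players, use (2.2).

(b) Identical theories give $\mu_i=\mu^*$ on $\Theta\times S^\infty$, and so (GGH). By Nyarko's theorem, (GGH) gives $\mu^*(GD)=1$.

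Suppose $\mu^*(GD)=1$. Apply (a) with each $i$ in the role of player 1. This gives $x^i_j(h)=x^j_j(h)$ for all $i,j,h$. So all theories have the same forecasts, the same cells and the same map $d$. The forecasts determine a distribution on $S^\infty$, and $F^i$ is its image under $d$. Hence the priors coincide. □

The remaining proofs compare two theories, with priors $F$ and $G$, along one path $z$. Put
$$e_n=\|x^F(z^n)-x^G(z^n)\|.$$

**Lemma A.2.**

(i) $e_n\le M\sup_{z'}\|d^F(z')-d^G(z')\|$.

(ii) Let player $k$ have two actions, and identify $\theta_k$ with $\theta_k(1)$. Put
$$q^F_n=F_k\big([-\kappa,d^F_k(z)]\,\big|\,C^F_k(z^n)\big),$$
and define $q^G_n$ likewise. Then $|q^F_n-q^G_n|\le(L/\eta)\sup_{t\ge n}e_t$.

*Proof.* (i) If $s_k=a\ne0$, then $x_k(h)(a)$ is the minimum of $\theta_k(a)$ on $C(hs)$, attained at $x(h)$. Also $C(hs)$ is the image under $d$ of the paths extending $hs$. So each coordinate of $x^F(h)-x^G(h)$ is bounded in absolute value by the supremum.

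(ii) Let $p=\sigma_k(z^n)(0)\in[\eta,1-\eta]$. If $k$'s next action is $0$, then $q_n=pq_{n+1}$. Otherwise $q_n=p+(1-p)q_{n+1}$. In either case
$$|q^F_n-q^G_n|\le Le_n+(1-\eta)|q^F_{n+1}-q^G_{n+1}|.$$
Iterate this inequality. □

**Proof of Theorem 3.3.** By (A.1) and Lemma A.2(i), at every history the true distribution of the next profile is within $K\Delta$ of $\sigma^i(h)$ in total variation. Couple the true path $z$ with a path $z'$ drawn from $\mu_i$, using a maximal coupling at each date while they agree. They first differ at date $n+1$ with probability at most $K\Delta$. In that event $d^i(z)$ and $d^i(z')$ both lie in $C^i(z^n)$. By Lemma A.1(ii),
$$E\|d^i(z)-d^i(z')\|\le\sum_{n\ge0}K\Delta\,\lambda^n\kappa\le K\kappa\Delta .$$
Since $d^i(z')$ has distribution $F^i$, the true distribution of $d^i(z)$ is within Wasserstein distance $K\kappa\Delta$ of $F^i$. The same holds for $j$, and the triangle inequality gives (3.1). The two consequences follow from $\Delta\le2M\kappa$ and from the fact that the left side of (3.1) is at most $\Delta$.

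Now let every player have two actions. Let $H^i_k$ be the distribution function of $F^i_k$. The variable $U_k=H^k_k(\theta_k)$ is uniform under $\mu^*$. Apply Lemma A.2 to the theories of $i$ and $k$ at $n=0$, using $d^k_k(z)=\theta_k$. This gives
$$|H^i_k(d^i_k(z))-U_k|\le K\Delta.$$
The inverse of $H^i_k$ is $2\kappa\Lambda$-Lipschitz, so
$$|d^i_k(z)-(H^i_k)^{-1}(U_k)|\le K\kappa\Delta .$$
The upper bound follows, because for product measures and the $\ell^1$ norm,
$$\sum_kE\big|(H^i_k)^{-1}(U_k)-(H^j_k)^{-1}(U_k)\big|=\mathcal W(F^i,F^j).\qquad\square$$

For Theorem 3.4 put $F=F^i$, $G=F^j$ and $\rho_k=\log(g_k/f_k)$, so that $\rho=\sum_k\rho_k$. Define
$$\mathcal E=\{\theta\text{ untied for both theories}: c^F(\theta)=c^G(\theta)\}.$$
By Proposition 3.1(a), $\theta\in\mathcal E$ almost surely on $GD_i\cap GD_j$.

For $\theta\in\mathcal E$, let $z$ be the common path, and write
$$C_n=C^F(z^n),\qquad D_n=D^F(z^n),\qquad T_n=\sum_{t\ge n}e_t.$$
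The cells of both theories contain $\theta$, so Lemma A.1 gives $T_n\le K\kappa\lambda^n$.

Up to null sets, the cells of either theory form refining partitions that generate the Borel sets. By martingale convergence, averages of a bounded function over the cells containing $\theta$ converge to its value at almost every $\theta$. In particular, at almost every point of a Borel set, the relative volume of that set in $C_n$ tends to one. We call these its *density points*.

**Lemma A.3.** Put $R_k(h)=\log\big[G_k(C^G_k(h))/F_k(C^F_k(h))\big]$. There is a set $\mathcal E_0\subseteq\mathcal E$, of full measure in $\mathcal E$, on which
$$|\rho_k(\theta_k)-R_k(z^n)|\le KT_n\quad\text{for all }k,n. \tag{A.2}$$

*Proof.* The sets $\mathcal E\cap C^F(z^n)$ and $\mathcal E\cap C^G(z^n)$ are equal. For almost every $\theta\in\mathcal E$, this set has relative volume tending to one in both cells. The cells are products, so $C^F_k(z^n)\cap C^G_k(z^n)$ has relative volume tending to one in both $k$-th factors. The ratio of the volumes of those factors therefore tends to one.

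Almost everywhere, the averages of $f_k$ and $g_k$ over the respective factors tend to $f_k(\theta_k)$ and $g_k(\theta_k)$. Hence $R_k(z^n)\to\rho_k(\theta_k)$. By (2.3),
$$|R_k(z^{t+1})-R_k(z^t)|\le(L/\eta)e_t.$$
Sum over $t\ge n$. □

Points of $\mathcal E_0$ in the same cell share the value $R_k(z^n)$. So (A.2) bounds the oscillation of $\rho_k$ on $\mathcal E_0\cap C_n$. We show that the bound is too small.

**Proof of Theorem 3.4(a).** Suppose $\mathcal E$ has positive measure. Points of $\mathcal E\cap C_n$ make the same choices against $x^F(z^n)$ and $x^G(z^n)$. At a density point of $\mathcal E$, Lemma A.1(iii) therefore gives $e_n/D_n\to0$. Lemma A.1(ii) then gives $T_n/D_n\to0$.

By Egorov's theorem, this convergence is uniform on a set $\mathcal E'\subseteq\mathcal E_0$ of positive measure. Choose a density point $\theta$ of $\mathcal E'$ at which $\rho$ has a derivative $\ell$ satisfying (3.2). By (A.2), $\rho$ has oscillation $o(D_n)$ on $\mathcal E'\cap C_n$. By differentiability, so does the linear function $\ell$.

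Shrink $C_n$ by the factor $1/3$, once toward a maximizer of $\ell$ and once toward a minimizer. Both copies have relative volume $3^{-M}$, so both eventually meet $\mathcal E'$. The oscillation of $\ell$ on $C_n$ is thus at most three times its oscillation on $\mathcal E'\cap C_n$. It is therefore $o(D_n)$.

On the other hand, $C_n$ has a bounded number of edges, and any two vertices are joined by a path of edges. So some edge has length at least $D_n/K$. The direction of an edge is the one-dimensional solution space of a system of equations $\xi_k(a)=\xi_k(b)$, with $\xi_k(0)=0$. It is therefore spanned by the indicator of a nonempty set $A\subseteq S_k\setminus\{0\}$, for a single $k$.

By (3.2), $\ell$ vanishes on none of these finitely many vectors. Its oscillation on $C_n$ is thus at least a fixed positive multiple of $D_n$. This is a contradiction. □

**Proof of Theorem 3.4(b).** Let $\omega_n$ be the largest, over $k$, of the oscillation of $\rho_k$ on $C^F_k(z^n)$. It is nonincreasing in $n$ and depends only on the cell $C_n$. We first show that, for all $n$ beyond a bound independent of $\theta\in\mathcal E_0$,
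$$T_n\le K\kappa(1-\eta)^n\omega_n. \tag{A.3}$$

Take $n$ so large that $T_n\le1$ on $\mathcal E$. Fix $k$. Let $l$ and $l'$ be the left endpoints of the intervals $C^F_k(z^n)$ and $C^G_k(z^n)$. Put $m=F_k(C^F_k(z^n))\le(1-\eta)^n$. Since $d^F(z)=d^G(z)=\theta$,
$$G_k[l',\theta_k]=q^G_n\,m\,\exp\big(R_k(z^n)\big),\qquad G_k[l,\theta_k]=q^F_n\,m\,\exp\big(\rho_k(\theta_k)+r\big)$$
for some $|r|\le\omega_n$.

We have $|\rho_k|\le2\log\Lambda$. By Lemma A.2(ii) and (A.2), the two displayed numbers differ by at most $Km(T_n+\omega_n)$. Since $g_k\ge1/(2\kappa\Lambda)$,
$$|l-l'|\le K\kappa(1-\eta)^n(T_n+\omega_n).$$
The right endpoints obey the same bound, by the same argument with $1-q_n$ in place of $q_n$.

In both theories $x_k(z^n)$ is the endpoint, on the same side, of the cell at date $n+1$. As $T_n$ and $\omega_n$ are nonincreasing, it follows that
$$e_n\le K\kappa(1-\eta)^n(T_n+\omega_n).$$
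Summing from $n$ onward gives $T_n\le K\kappa(1-\eta)^n(T_n+\omega_n)$. Once the coefficient is below $1/2$, this yields (A.3).

By (A.2) and (A.3),
$$\text{every }\rho_k\text{ has oscillation at most }K\kappa(1-\eta)^n\omega_n\text{ on }\mathcal E_0\cap C_n. \tag{A.4}$$

Suppose $\nabla\rho\ne0$ on a subset of $\mathcal E_0$ of positive measure. In that subset choose a density point $\theta$ of $\mathcal E_0$ such that no $\theta_k$ is an isolated zero of $\rho_k'$. This excludes only countably many values of each coordinate. There are two kinds of player.

- If $\rho_k'(\theta_k)=0$, then zeros of $\rho_k'$ accumulate at $\theta_k$, so all derivatives of $\rho_k$ vanish there. By Lemma A.1(ii), its oscillation on $C^F_k(z^n)$ decays faster than any exponential.
- If $\rho_k'(\theta_k)\ne0$, its oscillation is asymptotic to $|\rho_k'(\theta_k)|$ times the length of $C^F_k(z^n)$. That length is at least $2\kappa\eta^n/\Lambda$.

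So for large $n$ the maximum $\omega_n$ is attained by a player $k$ of the second kind. Since $\theta$ is a density point, $\mathcal E_0\cap C_n$ eventually contains points whose $k$-th coordinates lie in each outer third of $C^F_k(z^n)$. Hence $\rho_k$ has oscillation at least $(1/3-o(1))\omega_n$ on $\mathcal E_0\cap C_n$. This contradicts (A.4).

Finally, if the densities are analytic and $F\ne G$, then some $\rho_k$ is nonconstant. Its derivative has at most countably many zeros, so $\mathcal E$ is null. □

**Proof of Proposition 4.1.** For $r>0$ let
$$B_k=\{\theta_k\in\Theta_k:\theta_k(a)-\theta_k(b)\le\hat\theta_k(a)-\hat\theta_k(b)+r\text{ for all }a,b\}.$$
Choose $N$ with $(M+2)(1-\eta)^N<\varepsilon$. For $k\ne i$, choose $F^i_k$ with a smooth positive density and $F^i_k(B_k)>1-\eta^N$.

Every cell $C^i_k(h)$ of depth at most $N$ has $F^i_k$-measure at least $\eta^N$, and so meets $B_k$. The argument for Lemma A.1(i) shows that $x^i_k(h)\in B_k$ at every history shorter than $N$.

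If $k$ plays $b$ at such a history, all her later cells in theory $i$ satisfy
$$\theta_k(a)-\theta_k(b)\le x^i_k(h)(a)-x^i_k(h)(b)\quad\text{for every }a.$$
So $d^i_k(z)\in B_k$ if $k$ uses every action in the first $N$ periods. By (A.1), both players do so with probability at least $1-\varepsilon$. By Proposition 3.1(b) and (2.2), the limiting frequencies are then within $LMr$ of $\varphi(\hat\theta)$. Take $r$ small. □

**Proof of Proposition 4.2.** Put $X=(1-\delta)\sum_{n\ge1}\delta^{n-1}a_n$. When the $a_n$ are fair coin tosses, $X$ has a continuous distribution function $H$ (Jessen and Wintner 1935). Let $\Phi$ be a convex function on $[-1,1]$ with $\Phi'=F^{-1}\circ H$.

Under fair tosses, define $V_n=E[\Phi(X)\mid a_1,\dots,a_n]$. Comparing the two values of $a_n$ gives
$$V_n-V_{n-1}=(1-\delta)\delta^{n-1}a_ny_n .$$
Here $y_n$ depends only on $a_1,\dots,a_{n-1}$, and is an average of values of $\Phi'$ at points within $2\delta^{n-1}$ of $X$. So $|y_n|\le\frac12$. On every path, $V_n\to\Phi(X)$ and $y_n\to\Phi'(X)$.

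Let B choose mean action $-y_n$ at date $n$. Let type $\theta$ ignore B and play a sequence drawn from the fair-coin distribution conditional on $H(X)=F(\theta)$.

Both $H(X)$ and $F(\theta)$ are uniform. So B faces fair tosses that she cannot influence, and all her strategies are optimal. Any strategy of type $\theta$ earns the normalized payoff
$$E\sum_{n\ge1}(1-\delta)\delta^{n-1}a_n(\theta-y_n)=E[\theta X-\Phi(X)]+V_0 .$$
The prescribed strategy has $\Phi'(X)=\theta$, and so maximizes this expression. The strategies therefore form a Bayesian equilibrium.

If B instead follows the equilibrium for $G$, her mean action tends to $-G^{-1}(H(X))=-\theta'$. Her belief about the future tends to independent play in which A randomizes evenly and her own mean action is $-\theta'$. Every finite history has positive probability under this distribution, so it determines B's strategy completely. If $\theta'\ne\theta$, type $\theta$ gains $|\theta-\theta'|$ by playing a constant action. The limit is then not an equilibrium outcome. □
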